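\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{\LARGE \bf Finite Step Performance of First-order Methods\\
from One Separating Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Seiler showed that the worst case $N$-step performance of a
first-order method on smooth, strongly convex functions is the value of a
semidefinite program over doubly hyperdominant matrices. We give a short,
self-contained proof. One separating hyperplane is used, and its normal is a
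worst case instance: the matrix part gives the iterates and the vector part
gives the function. The proof needs no cyclic monotonicity, Birkhoff
decomposition, conjugate functions, strong duality theorem, or strictly
feasible point. It covers degenerate algorithms that the original proof does
not. For an algorithm with $n$ states, it also lowers the dimension needed for
exactness from $N+n$ to $N$.
\end{abstract}

\section{Introduction}

The worst case error of a first-order method after $N$ steps can be computed
by a semidefinite program (SDP). This approach began with Drori and Teboulle
\cite{DTe} and was made exact by Taylor, Hendrickx, and Glineur \cite{THG}.
Theorem 1 of Lee and Seiler \cite{LS} gives an exact SDP whose only multiplier
is a doubly hyperdominant matrix. The same multipliers have recently been used
to design algorithms over a finite horizon \cite{AGES}. We present a simpler
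proof of that theorem.

The proof in \cite{LS} has four stages. Interpolation by a gradient is reduced
to cyclic monotonicity, using two conjugations and a theorem on finite convex
integration. The resulting $(N+1)!$ constraints are dualized by strong duality
for SDPs. A feasible point of full rank is imported to support this step.
Finally, the Birkhoff--von Neumann theorem collects the multipliers into one
matrix.

The shortest alternative that we can assemble from the literature avoids
permutations. It starts from the pairwise interpolation inequalities of
\cite[Theorem 4]{THG}, forms an SDP in a Gram matrix and function values, and
computes its dual. The multipliers for which the function values cancel are
doubly hyperdominant; see \cite[Section 2.2]{VL}. A strictly feasible point is
then constructed to close the duality gap. This is done on the primal side in
\cite[Theorem 6]{THG}, under a condition on the step sizes, and on the dual
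side in \cite[Lemma C.5.1]{VGGT}, for a related performance measure.

Our proof keeps the pairwise inequalities, which are proved directly in
Section~\ref{s:technical}. The primal program, its dualization, and the
strictly feasible point are replaced by one paragraph in
Section~\ref{s:performance}. The idea is to treat the rows and columns of the
multiplier differently. The column sums remain constraints, while the row sums
are separated from an open cone together with the matrix inequality. Their
coefficients in the separating hyperplane are the heights from which the worst
case function is built. The multiplier $H=I$ excludes the only useless
hyperplanes, whatever the algorithm.

The two lemmas are known in substance. Lemma~\ref{lem:interp} is
\cite[Theorem 4]{THG}, in the coordinates that end the proof given there. Its
first half is the usual cocoercivity argument \cite[Theorem 2.1.5]{Nes}. Its
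second half uses the convex hull of paraboloids from \cite[Remark 2]{THG} and
\cite{ALM}, written as a minimum as in \cite{Dro}; a similar direct
verification is in \cite[Theorem 1]{DTa}. The identity in
Lemma~\ref{lem:conic} appears in \cite{VL}. Separation from an open cone is
the standard source of theorems of alternatives, and duality for these
multipliers has been used to construct destabilizing nonlinearities in
\cite{KS,Gyo}. Our contribution is the short route through these ingredients.

The proof of the theorem ends in Section~\ref{ss:main}. The rest of the paper
refines it, and Section~\ref{s:examples} gives two examples that delimit the
statement.

\vspace{0.1in}
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm,
$\otimes$ for the Kronecker product, and $\one$ for the vector of ones.
Inequalities between vectors are entrywise. The symbols $\succeq$ and $\succ$
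refer to the semidefinite order on the space $\mathbb{S}^\ell$ of symmetric
$\ell\times\ell$ matrices.

\section{Problem Statement}

\subsection{Terminology}

Fix $0<m<L<\infty$ and $N\ge1$. A differentiable function $f:\R^d\to\R$ belongs
to $S_{m,L}$ if $f-\frac m2\|\cdot\|^2$ is convex and $\nabla f$ is
$L$-Lipschitz.

Let $\Co_N$ be the convex cone of $N\times N$ matrices, indexed by
$0,\ldots,N-1$, whose off-diagonal entries are nonpositive and whose column
sums are nonnegative. The \emph{doubly hyperdominant} matrices are
\begin{align*}
  \Hy_N:=\{H\in\Co_N : H\one\ge0\}.
\end{align*}

\subsection{Performance Bounds}

An algorithm is specified by matrices $A_k\in\R^{n\times n}$,
$B_k\in\R^{n\times1}$, and $C_k\in\R^{1\times n}$ through
\begin{align}
  \label{eq:alg}
  \begin{split}
  x_{k+1}&=(A_k\otimes I_d)x_k+(B_k\otimes I_d)u_k,\\
  y_k&=(C_k\otimes I_d)x_k,
  \end{split}
\end{align}
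with the feedback $u_k=\nabla f(y_k)$. As in \cite{LS}, the minimizer $y_*$ of
$f$ is assumed to have an associated state $x_*$, which satisfies
$(A_k\otimes I_d)x_*=x_*$ and $(C_k\otimes I_d)x_*=y_*$ for all $k$.

\begin{definition}
The \underline{worst case $N$-step performance} in dimension $d$ is the least
$b\ge0$ such that $\|y_N-y_*\|\le b\|x_0-x_*\|$ for every $f\in S_{m,L}$ on
$\R^d$ and every $x_0\in\R^{nd}$.
\end{definition}

Subtracting $x_*$ and $y_*$ from the iterates gives a run of the same algorithm
on $f(\cdot+y_*)$. We therefore take $x_*=0$ and $y_*=0$ from now on.

\section{Technical Results}
\label{s:technical}

\subsection{Interpolation Conditions}

\begin{definition}
The data $\{(y_i,u_i)\}_{i=0}^{N-1}$ is \underline{interpolable} if some
$f\in S_{m,L}$ has $\nabla f(0)=0$ and $\nabla f(y_i)=u_i$ for all $i$.
\end{definition}

Let $\I:=\{*,0,\ldots,N-1\}$, with $y_*=u_*=0$. Split each point as
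$y_i=p_i+q_i$, where
\begin{align*}
  p_i:=\frac{Ly_i-u_i}{L-m},\qquad q_i:=\frac{u_i-my_i}{L-m}.
\end{align*}

\begin{lemma}
\label{lem:interp}
The data is interpolable if and only if there are numbers $\{g_i\}_{i\in\I}$,
with $g_*=0$, such that
\begin{align}
  \label{eq:pair}
  g_i\ge g_j+q_j^\top(p_i-p_j)\quad\mbox{for all } i,j\in\I.
\end{align}
\end{lemma}

\begin{proof}
Write $f=\frac m2\|\cdot\|^2+(L-m)h$, so that $\nabla f(y_i)=u_i$ means
$\nabla h(y_i)=q_i$.

Suppose $f$ interpolates the data, and normalize $f(0)=0$. Strong convexity,
and integration of the Lipschitz bound along a segment, give for all $y,z$
\begin{align}
  \label{eq:sandwich}
  0\le h(z)-h(y)-\nabla h(y)^\top(z-y)\le\tfrac12\|z-y\|^2.
\end{align}
Take $z=p_i+q_j$. The left inequality at $y=y_j$ and the right inequality at
$y=y_i$ read
\begin{align*}
  h(z)&\ge h(y_j)+q_j^\top(p_i-p_j),\\
  h(z)&\le h(y_i)+\tfrac12\|q_j\|^2-\tfrac12\|q_i\|^2.
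\end{align*}
Thus \eqref{eq:pair} holds with $g_i:=h(y_i)-\frac12\|q_i\|^2$.

Conversely, assume \eqref{eq:pair}. Let $K$ be the convex hull of
$\{(p_i,g_i)\}_{i\in\I}$ and define
\begin{align}
  \label{eq:h}
  h(y):=\min_{(p,\gamma)\in K}\ \gamma+\tfrac12\|y-p\|^2.
\end{align}
This is a partial minimum of a jointly convex function, so it is convex. If
$(p,\gamma)$ is a minimizer at $y$, the paraboloid
$\gamma+\frac12\|\cdot-p\|^2$ touches $h$ from above at $y$. A supporting plane
of $h$ at $y$ must then be tangent to this paraboloid. Since $h$ lies between
the two, it is differentiable, $\nabla h(y)=y-p$, and \eqref{eq:sandwich}
holds.

Inequality \eqref{eq:pair} is affine in $(p_i,g_i)$, so it extends to all
$(p,\gamma)\in K$. Hence
\begin{align*}
  \gamma+\tfrac12\|y_j-p\|^2
  &\ge\gamma-q_j^\top(p-p_j)+\tfrac12\|q_j\|^2\\
  &\ge g_j+\tfrac12\|q_j\|^2.
\end{align*}
So $(p_j,g_j)$ is a minimizer at $y_j$, and $\nabla h(y_j)=q_j$.

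Finally, the derivation of \eqref{eq:pair} used only \eqref{eq:sandwich}, so it
applies to any two points $y,y'$ with gradients $q=\nabla h(y)$ and
$q'=\nabla h(y')$. Adding its two instances gives
$\|q-q'\|^2\le(q-q')^\top(y-y')$. Thus $\nabla h$ is $1$-Lipschitz and
$f\in S_{m,L}$.
\end{proof}

\subsection{Conic Combinations of the Conditions}

\begin{lemma}
\label{lem:conic}
The data is interpolable if and only if there is a vector $g\ge0$ in $\R^N$
such that
\begin{align*}
  \sum_{i,j=0}^{N-1}H_{ij}\,p_i^\top q_j\ge g^\top H\one
  \quad\mbox{for all } H\in\Co_N.
\end{align*}
\end{lemma}

\begin{proof}
Given $g\in\R^N$ and $g_*=0$, let $s_{ij}:=g_i-g_j-q_j^\top(p_i-p_j)$ be the
slack in \eqref{eq:pair}. The conditions $s_{i*}\ge0$ say that $g\ge0$.
Moreover, $p_i^\top q_j-g_i=s_{*j}-s_{ij}$ and $s_{jj}=0$, so
\begin{align*}
  &\sum_{i,j}H_{ij}(p_i^\top q_j-g_i)\\
  &\qquad=\sum_j\Big(\sum_iH_{ij}\Big)s_{*j}+\sum_{i\ne j}(-H_{ij})s_{ij},
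\end{align*}
where the sums run over $0,\ldots,N-1$. As $H$ ranges over $\Co_N$, the $N^2$
coefficients on the right range independently over $[0,\infty)$. The sum is
therefore always nonnegative exactly when all these slacks are. Now apply
Lemma~\ref{lem:interp}.
\end{proof}

\section{Performance Bound}
\label{s:performance}

\subsection{Formulation}

Set $\ell:=N+n$. Let $X\in\R^{\ell\times d}$ have as its rows the $n$ blocks of
$x_0$, followed by $u_0,\ldots,u_{N-1}$. Any such matrix determines
$y_0,\ldots,y_N$ through \eqref{eq:alg}. Thus there are matrices $R_0$, $R_1$,
$R_{2L}$, $R_{2m}$, independent of $d$, such that $R_0X$ lists the blocks of
$x_0$, $R_1X=y_N^\top$, and the rows of $R_{2L}X$ and $R_{2m}X$ are
$(Ly_k-u_k)^\top$ and $(u_k-my_k)^\top$ for $0\le k<N$. These are the matrices
of \cite{LS}. Define
\begin{align*}
  M_0(b)&:=b^2R_0^\top R_0-R_1^\top R_1,\\
  \Phi(H)&:=R_{2L}^\top HR_{2m}+R_{2m}^\top H^\top R_{2L}.
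\end{align*}
Then
\begin{align*}
  \Tr(X^\top M_0(b)X)&=b^2\|x_0\|^2-\|y_N\|^2,\\
  \Tr(X^\top\Phi(H)X)&=2(L-m)^2\textstyle\sum_{i,j}H_{ij}\,p_i^\top q_j.
\end{align*}

Call $X$ a \emph{trajectory} if its data is interpolable, that is, if it is a
run of the algorithm on some $f\in S_{m,L}$ minimized at the origin. By
Lemma~\ref{lem:conic} with $v=2(L-m)^2g$, the matrix $X$ is a trajectory if and
only if some $v\ge0$ satisfies
\begin{align}
  \label{eq:traj}
  \Tr(X^\top\Phi(H)X)\ge v^\top H\one\quad\mbox{for all } H\in\Co_N.
\end{align}
On a trajectory $\|u_k\|\le L\|y_k\|$. Induction on $k$ then gives a constant
$c$, independent of $f$ and $x_0$, with
\begin{align}
  \label{eq:crude}
  \|X\|+\|y_N\|\le c\|x_0\|.
\end{align}

\subsection{Worst Case Performance}
\label{ss:main}

We use the separating hyperplane theorem in the following form
\cite[Theorems 11.3 and 11.7]{Roc}. If a nonempty convex set in a Euclidean
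space misses a nonempty open convex cone, then some nonzero linear functional
is nonpositive on the set and nonnegative on the cone.

\begin{theorem}[Theorem 1 in \cite{LS}]
\label{thm:main}
For any algorithm \eqref{eq:alg}, let
\begin{align}
  \label{eq:sdp}
  \begin{split}
  b_*:=&\inf_{b\ge0,\ H\in\Hy_N} b\\
  &\mbox{subject to: } M_0(b)-\Phi(H)\succeq0.
  \end{split}
\end{align}
Then $b_*$ is finite, and every trajectory in every dimension satisfies
$\|y_N\|\le b_*\|x_0\|$. If $d\ge N+n$, equality holds for some trajectory with
$x_0\ne0$, so $b_*$ is the worst case $N$-step performance.
\end{theorem}

\begin{proof}
If $(b,H)$ is feasible and $X$ is a trajectory, then \eqref{eq:traj} gives
\begin{align*}
  b^2\|x_0\|^2-\|y_N\|^2\ge\Tr(X^\top\Phi(H)X)\ge v^\top H\one\ge0.
\end{align*}
This proves the upper bound, and it proves the whole theorem if $b_*=0$.

Now let $d\ge\ell$, and let $b$ be a real number with $0<b\le b_*$. The convex
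set
\begin{align*}
  \{(M_0(b)-\Phi(H),\,H\one):H\in\Co_N\}\subset\mathbb{S}^\ell\times\R^N
\end{align*}
misses the open cone $\{(Z,r):Z\succ0,\ r>0\}$. Indeed, a common point would
give an $H\in\Hy_N$ that stays feasible when $b$ is slightly decreased.
Separation yields $G\succeq0$ and $v\ge0$, not both zero, such that
\begin{align*}
  \Tr(GM_0(b))\le\Tr(G\Phi(H))-v^\top H\one
\end{align*}
for all $H\in\Co_N$. Factor $G=XX^\top$ with $X\in\R^{\ell\times d}$, and make
three choices of $H$.
\begin{itemize}
\item $H=0$ gives $\|y_N\|\ge b\|x_0\|$.
\item $H=I$ gives $X\ne0$, since $G=0$ would force $v=0$.
\item Replacing $H$ by $tH$ and letting $t\to\infty$ gives \eqref{eq:traj}, so
$X$ is a trajectory.
\end{itemize}
By \eqref{eq:crude}, $x_0\ne0$ and $b\le c$. Hence $b_*$ is finite, and the
choice $b=b_*$ gives the required trajectory.
\end{proof}

The constraint $b\ge0$ is implicit in \cite{LS}. The condition $d\ge N+n$ is
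the one under which exactness is proved there; see Lemma 5 and Section IV-C of
that paper. Problem \eqref{eq:sdp} is written there as a minimum, which we
address in Section~\ref{ss:attain}.

\subsection{Worst Case Trajectory}

The normal $(G,v)$ describes the worst case explicitly. A factor of $G$ gives
the initial state and the gradients, and \eqref{eq:h} with $g=v/(2(L-m)^2)$
gives the function. The dimension can then be reduced.

\begin{corollary}
\label{cor:dim}
Theorem~\ref{thm:main} holds with $d\ge N$ in place of $d\ge N+n$.
\end{corollary}

\begin{proof}
Take a nonzero trajectory $X\in\R^{\ell\times\ell}$ with
$\Tr(X^\top M_0(b_*)X)=0$. Right multiplication by an orthogonal matrix
preserves this equation and \eqref{eq:traj}. As $R_{2m}X$ has $N$ rows, we may
assume that its last $n$ columns vanish. Split $X$ into the block of its first
$N$ columns and $n$ single columns. The first block satisfies \eqref{eq:traj}
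with the same $v$, and the others satisfy it with $v=0$. So every block is a
trajectory and contributes a nonnegative amount to $\Tr(X^\top M_0(b_*)X)$. All
contributions are therefore zero. Choose a nonzero block and pad it with zero
columns.
\end{proof}

\subsection{Optimal Multipliers}
\label{ss:attain}

The proof in \cite{LS} obtains optimal multipliers from Assumption 1 of that
paper, which amounts to the existence of a trajectory of rank $\ell$. That
assumption implies the hypothesis below, because on a trajectory $y_i=y_j$
forces $u_i=u_j$, and $y_i=0$ forces $u_i=0$.

\begin{theorem}
\label{thm:attain}
If $0,y_0,\ldots,y_{N-1}$ are pairwise distinct as linear functions of $X$,
then the infimum in \eqref{eq:sdp} is attained.
\end{theorem}

\begin{proof}
Take $d=1$. Let $U_k\subset\R^\ell$ be the open set on which
$0,y_0,\ldots,y_{k-1}$ are distinct and all chords between the points
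$(0,0),(y_0,u_0),\ldots,(y_{k-1},u_{k-1})$ have slope in $(m,L)$. Such points
lie on the graph of a continuous, piecewise linear $\phi:\R\to\R$ with slopes
in $(m,L)$. Clearly $U_0=\R^\ell$. If $U_k\ne\emptyset$ and $k<N$, choose a
point of $U_k$ off the hyperplanes $y_k=0$ and $y_k=y_j$, $j<k$. Resetting
$u_k:=\phi(y_k)$ leaves $y_0,\ldots,y_k$ unchanged and gives a point of
$U_{k+1}$. Thus $U_N$ is nonempty and open, so it contains a basis
$X_1,\ldots,X_\ell$ of $\R^\ell$. Each $X_i$ is a trajectory, as one sees by
taking $f'=\phi$.

Let $(b_t,H_t)$ be a minimizing sequence and put
$Z_t:=M_0(b_t)-\Phi(H_t)\succeq0$. By \eqref{eq:traj},
$X_i^\top Z_tX_i\le X_i^\top M_0(b_t)X_i$ for each $i$. Hence $Z_t$ is bounded
and has a limit point $Z\succeq0$. The set $\Phi(\Hy_N)$ is a linear image of a
polyhedral cone, so it is closed and contains $M_0(b_*)-Z$.
\end{proof}

\section{Examples}
\label{s:examples}

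The first example shows that some condition on $d$ is necessary, and that
Corollary~\ref{cor:dim} is sharp for $N=2$. Let $m=1$ and $L=2$, and consider
\begin{align*}
  y_1=y_0-u_0,\qquad y_2=y_1-\tfrac14u_1-\tfrac14(y_1-y_0).
\end{align*}
This is a time-varying heavy-ball method with state $x_k=(y_k,y_{k-1})$. It
satisfies $y_1=-q_0$ and $4y_2=p_0+p_1$. If $d=1$, then $p_kq_k\ge0$ on every
trajectory, so $|y_k|=|p_k|+|q_k|$ and
\begin{align*}
  4|y_2|\le|p_0|+|y_1|=|y_0|\le\|x_0\|.
\end{align*}
If $d=2$, take $y_{-1}=0$ and
\begin{align*}
  p_0&=(2,0),& q_0&=(0,2),\\
  p_1&=(1,-1),& q_1&=(-1,-1).
\end{align*}
Then $y_1=-q_0$ and \eqref{eq:pair} holds with $g=0$, so this is a trajectory.
It has $\|4y_2\|^2=10>8=\|x_0\|^2$.

The second example shows that the infimum need not be attained when a query
point is repeated. Let $N=n=2$, $A_0=A_1=I$, $B_0=-B_1=[0\ \ 1]^\top$,
$C_0=C_1=[1\ \ 0]$, and $C_2=[1\ \ 1]$. The state associated with $y_*$ is
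$(y_*,0)$. From $x_0=(a,a')$ we get $y_0=y_1=a$ and $y_2=a+a'+u_0-u_1$. Every
trajectory has $u_0=u_1$, so $b_*=\sqrt2$ by Theorem~\ref{thm:main}.

Suppose that $Z:=M_0(\sqrt2)-\Phi(H)\succeq0$ for some $H\in\Hy_2$. Put
$\mu:=(m+L)/2$ and $X_t:=(1,1,\mu+t,\mu-t)^\top$. At $t=0$, the inequality
$X_t^\top ZX_t\ge0$ gives $\one^\top H\one\le0$, so $H\one=H^\top\one=0$. It
follows that $X_t^\top ZX_t=-8t+O(t^2)$, which is negative for small $t>0$.
Thus \eqref{eq:sdp} has no minimizer. Assumption 1 of \cite{LS} fails for this
algorithm, while Theorem~\ref{thm:main} still gives the exact performance.

\section{Conclusion}

The exactness of doubly hyperdominant multipliers over a finite horizon follows
from the pairwise interpolation inequalities and one separating hyperplane. The
argument applies to every algorithm of the form \eqref{eq:alg}, and it gives a
function attaining the bound in each dimension $d\ge N$. Nondegeneracy of the
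algorithm matters only for the existence of an optimal multiplier. We have not
determined whether the threshold $d\ge N$ is sharp when $N>2$.

\end{document}
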